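\documentclass[10pt]{article}
\usepackage[a4paper,left=30mm,top=35mm,body={155mm,235mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pd}{\mathcal{P}_\delta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{The Minimax Regret of Nonconvex Optimization with Expectation Objectives and Deterministic Constraints, and a Robust SQP Method that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
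\maketitle

\begin{abstract}
An expectation is to be minimized over a compact, possibly nonconvex, feasible set, and samples arrive one at a time. For a unique minimizer and nondegenerate gradient noise, we determine the least cumulative excess risk that can be guaranteed over small perturbations of the sampling law. If the minimizer is tilt stable, it is asymptotically $\frac D2\log N$ after $N$ samples, with an explicit constant $D$. Otherwise it is not logarithmic, and it has order $\sqrt N$ when the noise also acts on the curvature. We then show that the robust sequential quadratic programming method of Burke and Han, with one sample per iteration and a recursive gradient estimate, attains the constant $D/2$ locally under the Mangasarian--Fromovitz constraint qualification. Neither strict complementarity nor uniqueness of the multipliers is required.
\end{abstract}

\section{Introduction}

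The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\begin{array}{rl}
\min\limits_{x\in\R^n} & f(x)=\E[F(x,\xi)]\\
\text{s.t.} & h(x)=0,\\
& c(x)\le 0.
\end{array}
\end{equation}
The smooth maps $h:\R^n\to\R^{m_1}$ and $c:\R^n\to\R^{m_2}$ can be evaluated exactly, whereas the law $P$ of $\xi$ is known only through independent samples $\xi_1,\xi_2,\dots$. No convexity is assumed. An online method proposes a point after each sample, and its \emph{regret} is the sum of the expected optimality gaps of these points. We ask how small the regret can be, and whether sequential quadratic programming (SQP) reaches this limit under the constraint qualification that suffices for its deterministic theory.

Berahas et al.\ \cite{BCRZ} developed a stochastic SQP method for equality constraints. Inequalities were treated by Na et al.\ \cite{NAK} and by Curtis et al.\ \cite{CRZ}. Our starting point is the work of Qiu and Kungurtsev \cite{QK}. They combined a stochastic line search with the always consistent subproblems of Burke and Han \cite{BH}, in order to require only an extended Mangasarian--Fromovitz constraint qualification (eMFCQ). Their method uses growing batches, their analysis concerns first order stationarity, and they leave fast local convergence and online variants as open directions.

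Optimal online methods are known under stronger hypotheses. Duchi and Ruan \cite{DR} proved a local minimax bound for convex instances of \eqref{eq:prob} by studying the tilted objectives $f(x)-v^Tx$. Davis et al.\ \cite{DDJ} extended the bound, and showed that projected stochastic gradient descent with Polyak--Juditsky averaging \cite{PJ} attains it. Gao et al.\ \cite{GNMN} attained it with an SQP method. In these results the tilted solution is a smooth function of $v$, which is ensured by the linear independence constraint qualification (LICQ), strict complementarity and a second order condition. For linear objectives, Yang and Yuan \cite{YY} relate the local minimax excess risk to the support function of the feasible set, and they find its exact constant where that function is twice continuously differentiable.

These hypotheses leave out basic cases. In a correctly specified statistical model $\nabla f(x^*)=0$, so strict complementarity fails whenever an inequality is active. Under the MFCQ the multipliers need not be unique, and different multipliers give different Hessians. For such problems the non-Gaussian limit of the sample average approximation (SAA) is classical \cite{Sh,KR}. Khamaru \cite{Kh} compares a variance reduced method with a tilted solution in the strongly convex case, up to constants and a logarithmic factor. In the adversarial setting, Abernethy et al.\ \cite{AABR} connect logarithmic regret with flatness of the optimal value as a function of the law, and regret $\sqrt N$ with its kinks. To our knowledge, neither the exact minimax regret of \eqref{eq:prob} nor a necessary and sufficient condition for it to be logarithmic has been published.

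We provide both. Let $x^*$ be the unique minimizer, and suppose that the covariance $\Sigma$ of $\nabla F(x^*,\xi)$ is positive definite. Let $S(v)$ be the solution of the tilted problem. The point $x^*$ is \emph{tilt stable} \cite{PR} if $S$ is single-valued and Lipschitz near $0$. In that case put
\begin{equation}\label{eq:D}
D=\lim_{r\downarrow0}\ \esssup_{\|v\|\le r}\ \tr\big(\Sigma\,\nabla S(v)\big),
\end{equation}
and otherwise put $D=+\infty$. Let $\Reg_N(\delta)$ be the least regret after $N$ samples that can be guaranteed for all laws in a $\delta$-neighborhood of $P$. Our results are the following.
\begin{enumerate}[(1)]
\item For every compact feasible set, $\Reg_N(\delta)/\log N$ tends to $D/2$ as $N\to\infty$ and then $\delta\to0$ (Theorem \ref{thm:minimax}). Logarithmic regret is thus possible if and only if $x^*$ is tilt stable. For a regular likelihood without active constraints $D=n$, which is the familiar constant of \cite{Ris,CB}.
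\item If $x^*$ is not tilt stable and the noise can perturb the curvature of $f$, then $\Reg_N(\delta)$ has order $\sqrt N$ (Theorem \ref{thm:sqrt}).
\item Under the MFCQ, a Burke--Han method with one sample per iteration attains the constant $D/2$ (Theorem \ref{thm:regret}), and it agrees with the SAA to first order (Theorem \ref{thm:saa}). It needs no Hessians, projections, penalty parameter or problem constants.
\end{enumerate}
The method is a local one. In general the guarantee in (3) applies to runs that settle near $x^*$. It is unconditional if the eMFCQ holds throughout and $x^*$ is the only Karush--Kuhn--Tucker (KKT) point (Corollary \ref{cor:opt}). In contrast to \cite{QK}, we use unbiased samples, and we evaluate each sampled gradient at two points.

Three obstacles separate these statements from the smooth theory.
\begin{enumerate}[(a)]
\item The map $S$ is at best Lipschitz. There is no active manifold on which to linearize the iteration, and the lower bound has to be proved before any regularity of $S$ is known.
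\item Weakly active constraints turn noise into bias. Consider $F=\frac12(x-\xi)^2$ on $x\ge0$ with $\xi$ standard normal. Projected gradient iterates started at $0$, with steps $k^{-a}$ and $0<a<1$, dominate the positive part of the unprojected ones. The latter are centered Gaussian with variance of order $k^{-a}$. Hence the iterates and their averages have mean at least of order $k^{-a/2}$, and their regret is at least of order $N^{1-a}$.
\item With nonunique multipliers, the worst-case risk of our $k$th iterate can exceed $D/(2k)$ by a fixed factor (Section \ref{sec:mult}). The constant cannot be obtained by adding bounds for single iterates.
\end{enumerate}

We treat the error in the gradient estimate as a slowly moving tilt, and show that each SQP step contracts the penalty gap of the tilted problem. The estimate is that of ROOT-SGD \cite{LMWJ}; see also \cite{CO}. The penalty function appears only in the proofs, as in Facchinei et al.\ \cite{FKLS}. An identity for the heat semigroup shows that the excess in (c) cancels over time. The lower bound rests on a version of the van Trees inequality \cite{GL} in which the squared error is replaced by the optimality gap.

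Section \ref{sec:det} studies a single robust SQP step. Section \ref{sec:sto} contains the algorithm, its analysis and the lower bounds. Examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:conc} lists what remains open.

\emph{Notation.} The feasible set is $\X$, the norm $\|\cdot\|$ is Euclidean, and $\nabla h$ is the transposed Jacobian. We write $f_v(x)=f(x)-v^Tx$ for $v\in\R^n$. The symbols $C$ and $\nu$ denote positive constants that may change from line to line.

\section{The Robust SQP Step in the Deterministic Setting}\label{sec:det}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass:1}
The set $\X$ is nonempty and lies in the interior of a compact convex set $\Omega$. On a neighborhood of $\Omega$,
\begin{enumerate}[({A}1)]
\item $F$ is measurable in $\xi$ and differentiable in $x$. The quantities $|F(x,\xi)|$, $\|\nabla F(x,\xi)\|$ and the Lipschitz constant of $\nabla F(\cdot,\xi)$ are at most $\Lambda(\xi)$, where $\E[\Lambda^4]<M_\Lambda<\infty$;
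\item $h$ and $c$ have Lipschitz continuous gradients.
\end{enumerate}
\end{assumption}

Every compact set is the zero set of a smooth function, so this places no restriction on the shape of $\X$.

The violation of the linearized constraints is measured by
\[
\phi(x;p)=\max\Big\{\|h(x)+\nabla h(x)^Tp\|_\infty,\ \max_j\,\big(c_j(x)+\nabla c_j(x)^Tp\big),\ 0\Big\},\qquad \phi(x)=\phi(x;0).
\]
We use the subproblems of \cite{BH} in the form chosen in \cite{QK}. Fix $\sigma_u,\kappa_u>0$ and $\beta\ge\sigma_u$. The first subproblem is the linear program
\begin{equation}\label{eq:lp}
y(x)=\min\{\phi(x;p):\|p\|_\infty\le\sigma(x)\},\qquad \sigma(x)=\min\{\sigma_u,\kappa_u\phi(x)\}.
\end{equation}
Given a vector $g$, the search direction is the solution of
\begin{equation}\label{eq:qp}
\min_{d\in\mathcal A(x)}\ g^Td+\tfrac12d^THd,\qquad \mathcal A(x)=\{d:\phi(x;d)\le y(x),\ \|d\|_\infty\le\beta\}.
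\end{equation}
The set $\mathcal A(x)$ contains every solution of \eqref{eq:lp}. The matrix $H$ may be any symmetric matrix with
\begin{equation}\label{eq:H}
2\eta I\preceq H\preceq M_HI,
\end{equation}
where $\eta$ and $M_H$ are fixed positive numbers.

\subsection{Qualified points and descent properties}

The eMFCQ holds at $x$ if $\nabla h(x)$ has full column rank and some $z$ satisfies $\nabla h(x)^Tz=0$ and $\nabla c_j(x)^Tz<0$ for all $j$ with $c_j(x)\ge0$. At a feasible point this is the MFCQ. At infeasible points we need less.

\begin{definition}
A point $x\in\Omega$ is qualified if it is feasible and satisfies the MFCQ, or if it is infeasible and $y(x)<\phi(x)$.
\end{definition}

A point that is not qualified is a Fritz John point or an infeasible stationary point of $\phi$. An infeasible point satisfying the eMFCQ is qualified. To see this, take $p$ with $\nabla h(x)^Tp=-h(x)$, add a large multiple of $z$, and scale the sum down.

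\begin{lemma}\label{lem:cq}
The qualified points form a relatively open subset of $\Omega$. For every compact set $\N$ of qualified points there are $\kappa_0,t_0,\tau_1>0$ such that, for $x\in\N$,
\begin{enumerate}[(i)]
\item $\dist(x,\X)\le\kappa_0\phi(x)$;
\item if $\phi(x)\le t_0$ and $\|t\|\le t_0$, then some $t'\in\mathcal A(x)$ satisfies $\phi(x;t')=0$ and $\|t'-t\|\le\kappa_0\phi(x;t)$;
\item $\phi(x)-y(x)\ge\tau_1\phi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Robinson's stability theorem \cite{Rob76}, \cite[Theorem 2.87]{BS}. It concerns a system of equalities and inequalities in a variable $t$ which, together with its derivative in $t$, is continuous in $(t,x)$. If the MFCQ holds at a solution $\bar t$ for $x=\bar x$, then for $(t,x)$ near $(\bar t,\bar x)$ the distance from $t$ to the solution set is at most a constant times the violation at $t$.

Let $\bar x$ be feasible and qualified. Apply the theorem to the constraints of \eqref{eq:prob} and to their linearizations. This gives (i), and the vector $t'$ of (ii), for $x$ near $\bar x$ and small $t$. The vector $t'$ is small, so it belongs to $\mathcal A(x)$. For infeasible $x$ near $\bar x$, take $t=0$ and $p=st'$ with $s=\min\{1,\sigma(x)/(\kappa_0\phi(x))\}$. Then $\|p\|_\infty\le\sigma(x)$, and convexity gives $y(x)\le(1-s)\phi(x)$. Since $s$ is bounded away from zero, (iii) holds near $\bar x$. The MFCQ persists at nearby feasible points, so all points near $\bar x$ are qualified.

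Near an infeasible qualified point, the continuous functions $\phi$ and $\phi-y$ are bounded away from zero. There all points are qualified, (i) and (iii) hold, and (ii) is vacuous for small $t_0$. A finite cover of $\N$ completes the proof.
\end{proof}

For $\rho>0$, define the penalty function and a measure of optimality by
\[
\Psi(x)=f(x)+\rho\phi(x),\qquad
\chi(x,g)=\rho\big(\phi(x)-y(x)\big)-\min_{d\in\mathcal A(x)}\big\{g^Td+\tfrac12M_H\|d\|^2\big\}.
\]
The algorithm evaluates neither of them.

\begin{lemma}\label{lem:descent}
Let $\N$ be a compact set of qualified points, and let $\rho$ be sufficiently large. There is $\bar\alpha\in(0,1]$ such that the following hold for $x\in\N$, $\|v\|\le1$, $g=\nabla f_v(x)$ and the solution $d$ of \eqref{eq:qp}.
\begin{enumerate}[(i)]
\item $\chi(x,g)\ge\phi(x)$.
\item If $0\le\alpha\le\bar\alpha$ and $x+\alpha d\in\Omega$, then
\[
\Psi(x+\alpha d)-\Psi(x)-\alpha v^Td\le-\alpha\chi(x,g)-\tfrac\eta2\alpha\|d\|^2 .
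\]
\item If $\bar x\in\N$ is not a KKT point, then $\chi(x,g)$ is bounded away from zero for $(x,v)$ near $(\bar x,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A solution $p$ of \eqref{eq:lp} has $\|p\|_\infty\le\kappa_u\phi(x)$. The minimum in the definition of $\chi$ is therefore at most $C\phi(x)$, with $C$ independent of $\rho$. Lemma \ref{lem:cq}(iii) gives $\chi\ge(\rho\tau_1-C)\phi$, which proves (i).

By Assumption \ref{ass:1} and the convexity of $\phi(x;\cdot)$, the left side of (ii) is at most
\[
\alpha\big(g^Td-\rho(\phi(x)-y(x))\big)+C\alpha^2\|d\|^2 .
\]
The optimality of $d$ and \eqref{eq:H} give $g^Td+\eta\|d\|^2\le\rho(\phi(x)-y(x))-\chi(x,g)$. Hence (ii) holds when $C\bar\alpha\le\eta/2$.

For infeasible $\bar x$, part (iii) follows from (i). For feasible $\bar x$, Farkas' lemma provides $t$ with $\phi(\bar x;t)=0$ and $\nabla f(\bar x)^Tt<0$. After scaling, $\|t\|\le t_0$ and $\nabla f(\bar x)^Tt+\frac12M_H\|t\|^2<0$. By Lemma \ref{lem:cq}(ii), $\mathcal A(x)$ contains a vector that tends to $t$ as $x\to\bar x$. Since $y\le\phi$, the claim follows.
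\end{proof}

\subsection{Tilt stable minimizers}

\begin{definition}\label{def:tilt}
A point $x^*\in\X$ is tilt stable if there is a closed ball $B\subset\Omega$ about $x^*$ such that, for all small $v$, the function $f_v$ has a unique minimizer $S(v)$ on $\X\cap B$, the map $S$ is Lipschitz, and $S(0)=x^*$.
\end{definition}

Shrinking $B$ does not change $S$ near $0$. The function $U(v)=-\min_{\X\cap B}f_v$ is convex on $\R^n$, and $\nabla U=S$ near $0$. The next lemma is a form of the known passage from tilt stability to uniform quadratic growth \cite{DL13}. We also need it for nonlinear tilts.

\begin{lemma}\label{lem:growth}
Let $Y\subset\X$ be nonempty and compact, let $T:Y\to\R^n$ be continuous, and put $V(\theta)=\max_{z\in Y}\{\theta^TT(z)-f(z)\}$. If $V$ has a Lipschitz gradient near $0$, then there is $\nu_0>0$ such that
\[
V(\theta)-\theta^TT(z)+f(z)\ge\nu_0\|T(z)-\nabla V(\theta)\|^2
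\]
for all $z\in Y$ and all small $\theta$.
\end{lemma}

\begin{proof}
Let $\kappa>0$ be a Lipschitz constant and let $u=T(z)-\nabla V(\theta)$, which is bounded. Fix $s\in(0,1/\kappa]$ so small that $\theta+su$ stays in a ball on which $\nabla V$ is $\kappa$-Lipschitz. Then
\[
0\le V(\theta+su)-(\theta+su)^TT(z)+f(z)\le V(\theta)-\theta^TT(z)+f(z)-\tfrac s2\|u\|^2.\qedhere
\]
\end{proof}

For a tilt stable $x^*$ we may thus fix $r_0,\kappa,\nu_0>0$ such that $S$ is $\kappa$-Lipschitz on $\|v\|\le r_0$ and
\begin{equation}\label{eq:growth}
f_v(z)+U(v)\ge\nu_0\|z-S(v)\|^2\qquad(z\in\X\cap B,\ \|v\|\le r_0).
\end{equation}
The penalty gap of the tilted problem is
\[
\Gamma(x,v)=\Psi(x)-v^Tx+U(v).
\]
We call a compact set $\N\ni x^*$ \emph{isolating} if all its points are qualified, it contains no KKT point other than $x^*$, and $f>f(x^*)$ at its other feasible points.

The following contraction replaces the linearization used in the smooth theory. Related error bounds for prox-linear methods appear in \cite{DL18}.

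\begin{lemma}\label{lem:contr}
Let $x^*$ be tilt stable and satisfy the MFCQ. Then every sufficiently small closed ball about $x^*$ is isolating. If $\N$ is isolating and $\rho$ is sufficiently large, there are $r\in(0,r_0]$, $\bar\alpha>0$ and $\nu_1>0$ with the following property. For $x\in\N$ and $\|v\|\le r$, the solution $d$ of \eqref{eq:qp} with $g=\nabla f_v(x)$ satisfies
\begin{gather}
\|x-S(v)\|^2+\phi(x)+\|d\|^2\le C\,\Gamma(x,v),\label{eq:gap}\\
\Gamma(x+\alpha d,v)\le(1-\nu_1\alpha)\Gamma(x,v)\quad\text{if }0\le\alpha\le\bar\alpha\text{ and }x+\alpha d\in\Omega.\label{eq:contr}
\end{gather}
\end{lemma}

\begin{proof}
We first apply Lemmas \ref{lem:cq} and \ref{lem:descent} on a ball of qualified points about $x^*$. Steps 1--3 concern a neighborhood of $(x^*,0)$ that does not depend on $\rho$.

\emph{Step 1: growth.} Let $\bar x$ be a point of $\X$ nearest to $x$. It lies in $B$. By Lemma \ref{lem:cq}(i), there is $C_1$ such that
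\begin{equation}\label{eq:near}
f_w(x)+C_1\phi(x)\ge f_w(\bar x)\qquad(\|w\|\le1).
\end{equation}
With \eqref{eq:growth}, this gives $\Gamma(x,v)\ge\nu_0\|\bar x-S(v)\|^2+(\rho-C_1)\phi(x)$. Hence $\|x-S(v)\|^2+\phi(x)\le C\Gamma(x,v)$.

\emph{Step 2: $\chi$ dominates $\Gamma$.} For a constant $M$ to be chosen, let $w$ minimize $U(w)-w^Tx+\|w-v\|^2/(2M)$. The minimizer is $0$ when $(x,v)=(x^*,0)$, and proximal maps are nonexpansive. Thus $\|w\|\le\|v\|+M\|x-x^*\|$ is small. The optimality condition reads
\[
t:=S(w)-x=(v-w)/M .
\]
Since $x+t$ is feasible, $\phi(x;t)\le C\|t\|^2$. By Lemma \ref{lem:cq}(ii), $\mathcal A(x)$ contains a vector within $C\|t\|^2$ of $t$. Consequently
\begin{equation}\label{eq:model}
\min_{d'\in\mathcal A(x)}\big\{g^Td'+\tfrac12M_H\|d'\|^2\big\}\le f_v(x+t)-f_v(x)+C_2\|t\|^2,
\end{equation}
where $C_2$ depends on neither $M$ nor $\rho$. Choose $M=2C_2$, and put $\Delta=f_v(x)-f_v(x+t)+C_1\phi(x)$. The point $x+t$ minimizes $f_w$ on $\X\cap B$. So \eqref{eq:near} yields
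\[
\Delta=f_w(x)+C_1\phi(x)-f_w(x+t)+(v-w)^Tt\ge M\|t\|^2 .
\]
By \eqref{eq:model} and Lemma \ref{lem:cq}(iii), for large $\rho$,
\[
\chi(x,g)\ge(\rho\tau_1-C_1)\phi(x)+\tfrac12\Delta\ge\phi(x)+\tfrac12\Delta .
\]
On the other hand,
\[
f_v(x+t)+U(v)=U(v)-U(w)-S(w)^T(v-w)\le\tfrac\kappa2M^2\|t\|^2\le\tfrac\kappa2M\Delta .
\]
Therefore $\Gamma(x,v)\le\rho\phi(x)+(1+\kappa M/2)\Delta\le C\chi(x,g)$.

\emph{Step 3: the size of $d$.} Shrink the neighborhood, and fix $\alpha\in(0,\bar\alpha]$ so small that Step 1 applies at $x+\alpha d$. Then $\Gamma(x+\alpha d,v)\ge0$, and Lemma \ref{lem:descent} gives $\frac\eta2\alpha\|d\|^2\le\Gamma(x,v)$.

\emph{Step 4: conclusion.} Let $(x,v)$ be near $(x^*,0)$, and suppose $x$ is a KKT point for the objective $f_v$. Then $\chi(x,g)=0$, so $x=S(v)$ by Steps 1 and 2. With $v=0$, this shows that small balls are isolating.

Now let $\N$ be isolating. Let $\N'$ be the part of $\N$ outside an open ball about $x^*$ that is covered by Steps 1--3. The compact set $\{x\in\N':f(x)\le f(x^*)\}$ has no feasible point. Hence $\Gamma(\cdot,0)>0$ on $\N'$ for large $\rho$. By compactness and Lemma \ref{lem:descent}(iii), both $\Gamma(x,v)$ and $\chi(x,g)$ are bounded away from zero for $x\in\N'$ and small $v$. Also $\Gamma$ and the left side of \eqref{eq:gap} are bounded. So \eqref{eq:gap} and $\chi\ge\nu_1\Gamma$ hold on all of $\N$, and Lemma \ref{lem:descent}(ii) gives \eqref{eq:contr}.
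\end{proof}

\section{Stochastic setting}\label{sec:sto}

\subsection{Algorithm}

Algorithm \ref{alg} solves one linear program and one convex quadratic program per sample. It does not store past samples.

\begin{algorithm}[ht]
\caption{One-sample robust SQP}\label{alg}
\begin{algorithmic}
\State Parameters: $\sigma_u,\kappa_u>0$, $\beta\ge\sigma_u$, $\alpha_1\in(0,1]$ and $a\in(2/3,1)$.
\State Initialization: choose $x_1$, draw $\xi_1$ and set $g_1=\nabla F(x_1,\xi_1)$.
\For{$k=1,2,\dots$}
\State Compute $y(x_k)$ from \eqref{eq:lp}.
\State Choose $H_k$ satisfying \eqref{eq:H}, as a measurable function of $\xi_1,\dots,\xi_k$.
\State Solve \eqref{eq:qp} with $(x,g,H)=(x_k,g_k,H_k)$ to obtain $d_k$.
\State Set $\alpha_k=\alpha_1k^{-a}$ and $x_{k+1}=x_k+\alpha_kd_k$.
\State Draw $\xi_{k+1}$ and set $g_{k+1}=\nabla F(x_{k+1},\xi_{k+1})+\frac{k}{k+1}\big(g_k-\nabla F(x_k,\xi_{k+1})\big)$.
\EndFor
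\end{algorithmic}
\end{algorithm}

All statements about the algorithm are made under the following assumption.

\begin{assumption}\label{ass:2}
In every realization, the iterates lie in $\Omega$.
\end{assumption}

This can be checked in advance. If the constraint gradients are $L$-Lipschitz on $\R^n$, then $\phi(x_{k+1})\le\phi(x_k)+\frac12Ln\beta^2\alpha_k^2$, whatever the samples are. The iterates then stay in a fixed sublevel set of $\phi$, and it suffices that $\Omega$ contain this set.

\subsection{Perturbed laws and random gradient estimates}

Let $\Pd$ be the set of laws $Q$ with $\int d|Q-P|\le\delta$ and $\E_Q[\Lambda^4]\le M_\Lambda$. For $Q\in\Pd$, write
\[
f_Q(x)=\E_Q[F(x,\xi)],\qquad b=f_Q-f,\qquad \varepsilon(x,\xi)=\nabla F(x,\xi)-\nabla f_Q(x).
\]
By H\"older's inequality, $|b|$, $\|\nabla b\|$ and the Lipschitz constant of $\nabla b$ are at most
\[
\omega:=(2M_\Lambda)^{1/4}\delta^{3/4}.
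\]
From now on the samples have law $Q$, and constants are uniform in $Q$. The case $Q=P$ corresponds to $\delta=\omega=0$.

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, so that $g_k$, $d_k$ and $x_{k+1}$ are $\mathcal F_k$-measurable. The error $e_k=g_k-\nabla f_Q(x_k)$ satisfies
\begin{equation}\label{eq:mart}
ke_k=\sum_{j=1}^km_j,\qquad m_{j+1}=\varepsilon(x_{j+1},\xi_{j+1})+j\big(\varepsilon(x_{j+1},\xi_{j+1})-\varepsilon(x_j,\xi_{j+1})\big),
\end{equation}
with $m_1=\varepsilon(x_1,\xi_1)$. The $m_j$ are martingale differences, and (A1) gives
\begin{equation}\label{eq:mom}
\E_Q\big[\|m_{j+1}\|^p\mid\mathcal F_j\big]\le C\big(1+j^p\alpha_j^p\|d_j\|^p\big),\qquad p=2,4.
\end{equation}

Suppose that $x^*$ is tilt stable and $\delta$ is small. Then $x\mapsto S(-\nabla b(x))$ is a contraction of $\Omega$. Let $x_Q$ be its fixed point, and set
\[
v_Q=-\nabla b(x_Q),\qquad z_k=-\frac1k\sum_{j=1}^k\varepsilon(x_Q,\xi_j).
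\]
Thus $x_Q=S(v_Q)$, $\|v_Q\|\le\omega$ and $\E_Q\|z_k\|^4\le Ck^{-2}$. By \eqref{eq:growth},
\begin{equation}\label{eq:xQ}
f_Q(z)-f_Q(x_Q)\ge(\nu_0-\omega/2)\|z-x_Q\|^2\qquad(z\in\X\cap B),
\end{equation}
so $x_Q$ minimizes $f_Q$ on $\X\cap B$. If $x^*$ is the unique global minimizer of $f$ on $\X$, then $x_Q$ is that of $f_Q$, because $|b|\le\omega$. SQP iterates may be infeasible, so we charge them the loss
\[
\ell_Q(x)=f_Q(x)+\rho\phi(x)-f_Q(x_Q).
\]
For feasible $x$ this is the optimality gap.

\subsection{Global convergence}

\begin{theorem}\label{thm:global}
Under $P$, almost surely one of the following occurs.
\begin{enumerate}[(1)]
\item Some accumulation point of $\{x_k\}$ is not qualified.
\item Every accumulation point is a KKT point. If one of them is tilt stable, then the whole sequence converges to it.
\end{enumerate}
\end{theorem}

\begin{proof}
The directions are bounded, so \eqref{eq:mom} gives $\E\|m_j\|^2\le Cj^{2-2a}$. Hence $\sum_jm_j/j$ converges almost surely, and $e_k\to0$ by Kronecker's lemma. Moreover $\E\|e_k\|^2\le Ck^{1-2a}$. Since $a>2/3$, we have $\sum_k\alpha_k\|e_k\|^2<\infty$ almost surely.

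Fix a realization with these properties for which (1) fails. By Lemma \ref{lem:cq}, the iterates eventually lie in a compact set of qualified points. Lemma \ref{lem:descent}(ii) with $v=-e_k$ gives, for large $k$,
\[
\Psi(x_{k+1})\le\Psi(x_k)-\alpha_k\chi(x_k,g_k)+\alpha_k\|e_k\|^2/(2\eta).
\]
Thus the series $\sum_k\alpha_k\chi(x_k,g_k)$, whose terms are eventually nonnegative, converges.

Consider a ball about an accumulation point $\bar x$. Either the iterates eventually stay in it, or they pass infinitely often from the concentric ball of half the radius to its exterior. The steps are $O(\alpha_k)$. In both cases, the sum of $\alpha_k$ over the iterations spent in the ball is therefore infinite. By Lemma \ref{lem:descent}(iii), $\bar x$ is a KKT point.

Finally, the set of accumulation points is connected, because the steps tend to zero. By Lemma \ref{lem:contr}, a tilt stable point is isolated in this set, and so is its only element.
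\end{proof}

\subsection{Tracking the tilted solution}

In this subsection $x^*$ is tilt stable and satisfies the MFCQ. Fix an isolating set $\N$, numbers $\rho$ and $r$ as in Lemma \ref{lem:contr}, and an index $k_0$. Let
\[
I_k=\mathbf 1\{x_j\in\N\text{ for all }j\text{ with }k_0\le j\le k\}.
\]
This indicator is $\mathcal F_{k-1}$-measurable and nonincreasing in $k$. The vector $g_k$ is the exact gradient of $f_{v_k}$ at $x_k$, where
\[
v_k=\nabla f(x_k)-g_k=-e_k-\nabla b(x_k).
\]
Choose a smooth, compactly supported map $\pi:\R^n\to\R^n$ with $\|\pi\|\le r$ and with $\pi(v)=v$ for $\|v\|\le r/2$. Put $w_k=\pi(v_k)$.

\begin{lemma}\label{lem:track}
For all small $\delta$, all $Q\in\Pd$ and all $k\ge k_0$,
\[
\E_Q\big[I_k\Gamma(x_k,w_k)\big]\le Ck^{a-2},\qquad
\E_Q\big[I_k\|w_k-v_Q-z_k\|^2\big]\le C\big(\omega^2k^{-1}+k^{-1-a}\big).
\]
\end{lemma}

\begin{proof}
Write $W_k=\Gamma(x_k,w_k)$ and $J_k=\mathbf 1\{\|v_k\|>r/2\}$. We may assume $\omega\le r/4$. Then $J_k\le C\|e_k\|^4$ and $\|w_k-v_k\|\le C\|e_k\|^2$.

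\emph{Step 1: one iteration.} Let $k$ be large and $I_k=1$. We use Lemma \ref{lem:contr} when $J_k=0$. When $J_k=1$, we use in addition that $d_k$ and $\Gamma$ are bounded and that $\Gamma$ is Lipschitz in $x$. In either case,
\begin{equation}\label{eq:one}
\begin{gathered}
\|x_k-S(w_k)\|^2\le CW_k,\qquad\|d_k\|^2\le C(W_k+J_k),\\
\Gamma(x_{k+1},w_k)\le(1-\nu_1\alpha_k)W_k+C\alpha_kJ_k .
\end{gathered}
\end{equation}
The function $v\mapsto\Gamma(x,\pi(v))$ has gradient $\nabla\pi(v)\big(S(\pi(v))-x\big)$. This gradient is Lipschitz in $v$, uniformly for $x\in\Omega$. At $(x_{k+1},v_k)$ its norm is at most $C(W_k+J_k)^{1/2}$. By \eqref{eq:mart},
\[
v_{k+1}-v_k=\frac{e_k-m_{k+1}}{k+1}-\big(\nabla b(x_{k+1})-\nabla b(x_k)\big).
\]
Given $\mathcal F_k$, the mean of this increment has norm at most $\|e_k\|/k+\omega\alpha_k\|d_k\|$. Its second moment is controlled by \eqref{eq:mom}. A first order expansion in $v$ now gives
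\begin{align*}
\E_Q[W_{k+1}\mid\mathcal F_k]\le{}&(1-\nu_1\alpha_k)W_k+C\alpha_kJ_k+C(W_k+J_k)^{1/2}\frac{\|e_k\|}k\\
&+C(\omega\alpha_k+\alpha_k^2)(W_k+J_k)+C\frac{1+\|e_k\|^2}{k^2}.
\end{align*}
The third term is at most $\frac14\nu_1\alpha_k(W_k+J_k)+C\|e_k\|^2/(\alpha_kk^2)$. Take $\omega$ small and $k$ large. Multiply by $I_{k+1}$, and use $I_{k+1}\le I_k$ on the nonnegative right side. We obtain
\begin{equation}\label{eq:rec}
\begin{split}
\E_Q[I_{k+1}W_{k+1}]\le{}&\big(1-\tfrac12\nu_1\alpha_k\big)\E_Q[I_kW_k]\\
&+C\alpha_k\Big(\E_Q[I_k\|e_k\|^4]+k^{2a-2}\E_Q[I_k\|e_k\|^2]+k^{a-2}\Big).
\end{split}
\end{equation}

\emph{Step 2: the rate.} Suppose that $\E_Q[I_k\|d_k\|^2]=O(k^{-s})$, as is the case for $s=0$. On $\{I_k=1\}$, the vector $ke_k$ equals the martingale $\sum_{j\le k}I_jm_j$. By Burkholder's inequality, the fourth moment of this martingale is at most $Ck\sum_{j\le k}\E_Q[I_j\|m_j\|^4]$. Using \eqref{eq:mom} and $\|d_j\|^4\le C\|d_j\|^2$, we find
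\begin{equation}\label{eq:emom}
\E_Q[I_k\|e_k\|^2]\le C(k^{-1}+k^{1-2a-s}),\qquad \E_Q[I_k\|e_k\|^4]\le C(k^{-2}+k^{2-4a-s}).
\end{equation}
The last term of \eqref{eq:rec} is then $O(\alpha_kk^{-s'})$, where
\[
s'=\min\{2-a,\ s+4a-2,\ s+1\}.
\]
Since $k^{-s'}-(k+1)^{-s'}=o(\alpha_kk^{-s'})$, induction on $k$ gives $\E_Q[I_kW_k]=O(k^{-s'})$. By \eqref{eq:one} and \eqref{eq:emom}, our supposition now holds with $s'$ in place of $s$. Each round gains more than $2/3$ until the value $2-a<4/3$ is reached, so two rounds suffice. This proves the first bound. With $s=2-a$, the moments in \eqref{eq:emom} are $O(k^{-1})$ and $O(k^{-2})$.

\emph{Step 3: the tilt is nearly a sample mean.} On $\{I_k=1\}$,
\[
\|x_k-x_Q\|\le\|x_k-S(w_k)\|+\kappa\|\pi(v_k)-\pi(v_Q)\|\le C\big(W_k^{1/2}+\|e_k\|+\omega\|x_k-x_Q\|\big).
\]
For small $\omega$, it follows that $\E_Q[I_k\|x_k-x_Q\|^2]=O(k^{-1})$. By \eqref{eq:mart}, the martingale differences $I_j(m_j-\varepsilon(x_Q,\xi_j))$ have second moments $O(j^{-1}+j^{2-2a}j^{a-2})=O(j^{-a})$. Hence $\E_Q[I_k\|e_k+z_k\|^2]=O(k^{-1-a})$. The second bound follows from
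\[
w_k-v_Q-z_k=(w_k-v_k)-(e_k+z_k)-\big(\nabla b(x_k)-\nabla b(x_Q)\big).\qedhere
\]
\end{proof}

In the rest of the paper, $G$ is a Gaussian vector with mean zero and covariance $\Sigma$.

\begin{theorem}\label{thm:saa}
Let $x^*$ be tilt stable and satisfy the MFCQ, and let $Q=P$. On the event $\mathcal E=\{x_k\to x^*\}$,
\[
x_k=S(z_k)+O_P(k^{a/2-1}),\qquad\phi(x_k)=O_P(k^{a-2}).
\]
Suppose also that $F(\cdot,\xi)$, $h$ and $c$ are twice continuously differentiable. Then, on $\mathcal E$, the iterate $x_k$ is within $o_P(k^{-1/2})$ of the minimizer of $\frac1k\sum_{j\le k}F(\cdot,\xi_j)$ on $\X\cap B$. If $\mathcal E$ has positive probability, then conditionally on $\mathcal E$ the vector $\sqrt k(x_k-x^*)$ converges in law to the unique solution of
\begin{equation}\label{eq:limit}
\min_{w\in\mathcal C}\ \Big\{\tfrac12\max_{(\lambda,\mu)}w^T\nabla^2_{xx}\mathcal L(x^*,\lambda,\mu)w-G^Tw\Big\}.
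\end{equation}
Here $\mathcal L=f+\lambda^Th+\mu^Tc$, the maximum is over all KKT multipliers at $x^*$, and $\mathcal C$ is the critical cone.
\end{theorem}

\begin{proof}
Take for $\N$ a small ball. On $\mathcal E$, there is a $k_0$ for which $I_k=1$ for all $k$. The first assertion therefore follows from Lemma \ref{lem:track} with $\omega=0$, together with \eqref{eq:gap}.

Let $b_k$ be the sample average function minus $f$. By the uniform law of large numbers, its gradient and Hessian tend to zero uniformly on $\Omega$, almost surely. The argument for \eqref{eq:xQ} shows that the SAA solution eventually satisfies $\tilde x_k=S(-\nabla b_k(\tilde x_k))$. Since $\nabla b_k(x^*)=-z_k$, we get $\|\tilde x_k-S(z_k)\|=o(\|\tilde x_k-x^*\|)$. This is $o(\|z_k\|)$, which proves the second assertion.

Let $q_t(w)=(f(x^*+tw)-f(x^*))/t^2$ if $x^*+tw\in\X\cap B$, and let $q_t(w)=+\infty$ otherwise. Under the MFCQ, $q_t$ epi-converges as $t\downarrow0$ to the function $q$ that equals the first term of \eqref{eq:limit} on $\mathcal C$ and $+\infty$ elsewhere \cite[Theorem 13.14]{RW}. By \eqref{eq:growth}, the bounded vectors $s_t(v)=(S(tv)-x^*)/t$ satisfy
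\[
q_t(w)-v^Tw\ge q_t(s_t(v))-v^Ts_t(v)+\nu_0\|w-s_t(v)\|^2\qquad\text{for all }w.
\]
Epi-convergence carries this inequality over to $q$ and to any cluster point of $s_t(v)$. So $s_t(v)$ converges to the unique minimizer of $q(w)-v^Tw$. The convergence is locally uniform, because the maps $s_t$ are $\kappa$-Lipschitz. Finally, $\sqrt kz_k$ converges in law to $G$ conditionally on any event of positive probability \cite{Ren}.
\end{proof}

\subsection{Regret at a tilt stable minimizer}

From here on we assume that $\Sigma$ is positive definite, and $D$ is given by \eqref{eq:D}. A quantity $\Upsilon(k,Q)$ is called \emph{negligible} if
\[
\lim_{\delta\downarrow0}\limsup_{k\to\infty}\sup_{Q\in\Pd}|\Upsilon(k,Q)|=0.
\]
The next lemma uses no constraint qualification.

\begin{lemma}\label{lem:heat}
Let $x^*$ be tilt stable. Let $\hat x_k\in\Omega$, $\|w_k\|\le r_0$ and $I_k\in\{0,1\}$ be random variables for which
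\[
k\,\E_Q\Big[I_k\big(|\Gamma(\hat x_k,w_k)|+\|\hat x_k-S(w_k)\|^2+\|w_k-v_Q-z_k\|^2\big)\Big]
\]
is negligible. Then
\begin{align}
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{Q\in\Pd}\frac1{\log N}\sum_{k=1}^N\E_Q[I_k\ell_Q(\hat x_k)]&\le\frac D2,\label{eq:cum}\\
\lim_{\delta\downarrow0}\limsup_{k\to\infty}\sup_{Q\in\Pd}k\,\E_Q[I_k\ell_Q(\hat x_k)]&\le D.\label{eq:last}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: an extension of $U$.} The function
\[
\hat f(x)=\max_{\|w\|\le r_0}\big\{w^Tx-U(w)+\nu_0\|x-S(w)\|^2\big\}
\]
is strongly convex, so its conjugate $\hat U$ has a Lipschitz gradient on $\R^n$. For $\|w\|\le r_0$ we have $\hat f(x)\ge w^Tx-U(w)$, and $\hat f(S(w))\le f(S(w))$ by \eqref{eq:growth}. Hence $\hat U(w)=U(w)$ for such $w$. Put
\[
R(v,w)=\hat U(v)-\hat U(w)-\nabla\hat U(w)^T(v-w),
\]
so that $0\le R(v,w)\le C\|v-w\|^2$. The identity
\[
R(v,w)-R(v,w')=R(w',w)+\big(\nabla\hat U(w')-\nabla\hat U(w)\big)^T(v-w')
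\]
shows that
\begin{equation}\label{eq:Rlip}
|R(v,w)-R(v,w')|\le C\big(\|w-v\|+\|w'-v\|\big)\|w-w'\|.
\end{equation}

\emph{Step 2: reduction to Gaussian noise.} From the definitions,
\[
\ell_Q(x)=\Gamma(x,v_Q)+b(x)-b(x_Q)-\nabla b(x_Q)^T(x-x_Q).
\]
For $\|w\|\le r_0$ it follows that
\begin{equation}\label{eq:decomp}
\ell_Q(x)=R(v_Q,w)+\Gamma(x,w)+(w-v_Q)^T(x-S(w))+O(\omega\|x-x_Q\|^2).
\end{equation}
By hypothesis, $I_k\|w_k-v_Q\|^2$ and $I_k\|\hat x_k-x_Q\|^2$ have expectations $O(1/k)$. By \eqref{eq:decomp}, \eqref{eq:Rlip} and the Cauchy--Schwarz inequality, $k\E_Q\big[I_k|\ell_Q(\hat x_k)-R(v_Q,v_Q+z_k)|\big]$ is negligible.

The quadratic Wasserstein distance between the laws of $\sqrt kz_k$ and $G$ is also negligible. Indeed, along any sequence with $k\to\infty$ and $\delta\to0$, the covariance of $\varepsilon(x_Q,\xi)$ tends to $\Sigma$ and its fourth moment stays bounded. Lyapunov's central limit theorem applies, and the second moments converge. Using \eqref{eq:Rlip} again, and $R\ge0$, we obtain
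\begin{equation}\label{eq:gauss}
k\,\E_Q[I_k\ell_Q(\hat x_k)]\le k\,\mathcal R(1/k)+\text{negligible},\qquad\mathcal R(t):=\E\,R(v_Q,v_Q+\sqrt tG).
\end{equation}
If $I_k\equiv1$, this holds with equality.

\emph{Step 3: the heat identity.} Define
\[
\Theta(t)=\E\,\hat U(v_Q+\sqrt tG)-\hat U(v_Q),\qquad \psi(t)=\E\tr\big(\Sigma\nabla^2\hat U(v_Q+\sqrt tG)\big).
\]
Then $0\le\Theta(t)\le Ct$ and $0\le\psi\le C$. For every $\gamma>0$, \eqref{eq:D} gives $\psi(t)\le D+\gamma$ once $t$ and $\delta$ are small. Gaussian integration by parts yields $\Theta'=\psi/2$ and
\[
\mathcal R(t)=t\psi(t)-\Theta(t).
\]
Since $\Theta\ge0$, this proves \eqref{eq:last}. The same formula can be written as
\begin{equation}\label{eq:heat}
\frac{\mathcal R(t)}{t^2}=\frac{\psi(t)}{2t}+\Big(\frac{\Theta(t)}t\Big)'.
\end{equation}
By \eqref{eq:Rlip}, $\mathcal R$ is Lipschitz. Therefore
\[
\sum_{k=1}^N\mathcal R(1/k)=\int_{1/N}^1\frac{\mathcal R(t)}{t^2}\,dt+O(1)=\frac12\int_{1/N}^1\frac{\psi(t)}t\,dt+O(1)\le\frac{D+\gamma}2\log N+O(1).
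\]
Together with \eqref{eq:gauss}, this proves \eqref{eq:cum}.
\end{proof}

\begin{theorem}\label{thm:regret}
Let $x^*$ be tilt stable and satisfy the MFCQ, let $\N$ be isolating, and let $\rho$ be sufficiently large. For every $k_0$, the iterates $\hat x_k=x_k$ of Algorithm \ref{alg} satisfy \eqref{eq:cum} and \eqref{eq:last}, where $I_k$ indicates that $x_{k_0},\dots,x_k\in\N$. Moreover, under $P$,
\[
\limsup_{N\to\infty}\frac1{\log N}\sum_{k=1}^N\big(f(x_k)+\rho\phi(x_k)-f(x^*)\big)\le\frac D2
\]
almost surely on the event $\{x_k\to x^*\}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:track} and \eqref{eq:gap} verify the hypothesis of Lemma \ref{lem:heat}. This gives the first claim.

For the second claim, take $Q=P$, let $\N$ be a small ball, and put $Y_k=R(0,z_k)\ge0$. By \eqref{eq:decomp}, \eqref{eq:Rlip} and Lemma \ref{lem:track},
\[
\E\big[I_k|\ell_P(x_k)-Y_k|\big]=O(k^{(a-3)/2}),
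\]
which is summable. Since $k_0$ is arbitrary, $\sum_k|\ell_P(x_k)-Y_k|$ is almost surely finite on $\{x_k\to x^*\}$. The proof of Lemma \ref{lem:heat} shows that $\sum_{k\le N}\E Y_k\le(D/2+o(1))\log N$.

We remove the expectation by the argument of \cite{LP}. For $j\le k$, delete the first $j$ terms from the sum defining $z_k$. This makes $Y_k$ independent of $Y_j$, and by \eqref{eq:Rlip} it changes $Y_k$ by $O(j^{1/2}k^{-3/2})$ in $L^2$. The $L^2$ norm of $Y_j$ is $O(1/j)$. Hence $|\mathrm{Cov}(Y_j,Y_k)|\le Cj^{-1/2}k^{-3/2}$, and $\sum_{k\le N}Y_k$ has variance $O(\log N)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\sum_{k\le N}(Y_k-\E Y_k)=o(\log N)$ almost surely along $N=\lceil\exp(i^2)\rceil$. The partial sums of $Y_k$ are monotone, so the upper bound extends to all $N$.
\end{proof}

\subsection{The minimax regret}\label{sec:lower}

In this subsection and the next, $x^*$ is the unique global minimizer of \eqref{eq:prob}. We assume neither tilt stability nor a constraint qualification. Define
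\[
\Reg_N(\delta)=\inf_{\{\hat x_k\}}\ \sup_{Q\in\Pd}\ \sum_{k=1}^N\E_Q\Big[f_Q(\hat x_k)-\min_\X f_Q\Big].
\]
The infimum is over all estimators $\hat x_k=\hat x_k(\xi_1,\dots,\xi_k)\in\X$. They may know $F$, $P$, $\delta$ and $N$, and their cost is not restricted.

\begin{lemma}\label{lem:lower}
Let $\delta>0$ and $D'<D$. There is a prior on $\Pd$, independent of $k$, such that for all large $k$ every estimator based on $k$ samples has average optimality gap at least $D'/(2k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of laws.} Fix $\gamma\in(0,1)$ with $(1-\gamma)D>D'$. Let $\varepsilon_*=\nabla F(x^*,\xi)-\nabla f(x^*)$ and $\bar\varepsilon=\varepsilon_*\mathbf 1\{\|\varepsilon_*\|\le M\}$. For large $M$, put
\[
\zeta=-\big(\E[\bar\varepsilon\bar\varepsilon^T]\big)^{-1}(\bar\varepsilon-\E\bar\varepsilon),\qquad dQ_\theta=(1+\theta^T\zeta)\,dP,\qquad T(x)=-\E[F(x,\xi)\zeta].
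\]
The vector $\zeta$ is bounded and centered, and its covariance tends to $\Sigma^{-1}$ as $M\to\infty$. The map $\nabla T$ is Lipschitz, and $\nabla T(x^*)=I$. Choose $M$ large and then an open ball $\mathcal O$ about $0$ so small that, for $\theta\in\mathcal O$, we have $1+\theta^T\zeta\ge1/2$, $Q_\theta\in\Pd$ and
\[
\mathcal I(\theta):=\E\big[\zeta\zeta^T/(1+\theta^T\zeta)\big]\preceq(1+\gamma)\Sigma^{-1}.
\]
The objective under $Q_\theta$ is $f-\theta^TT$. The optimality gap of $x\in\X$ is therefore
\[
l(\theta,x)=V(\theta)-\theta^TT(x)+f(x),\qquad V(\theta)=\max_{\X}\{\theta^TT-f\}.
\]
The function $V$ is convex and Lipschitz, and $l(\theta,x)\ge0$ for all $\theta\in\R^n$.

Consider prior densities $p_0$ that are squares of smooth functions with compact support in $\mathcal O$. With respect to $d\theta\times P^k$, the joint density of $\theta$ and the sample is $p(\theta)=p_0(\theta)\prod_{j\le k}(1+\theta^T\zeta(\xi_j))$. Let $\mathcal B_k(p_0)$ be the infimum of $\E\,l(\theta,\hat x_k)$ over all estimators, and let
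\[
L_*=\sup_{p_0}\liminf_{k\to\infty}k\,\mathcal B_k(p_0).
\]
It suffices to prove $L_*\ge(1-\gamma)D/2$. We may assume that $L_*$ is finite.

\emph{Step 2: $\nabla V$ is Lipschitz.} For a unit vector $u$ and $t>0$, put $\Delta_t(\theta)=V(\theta+tu)+V(\theta-tu)-2V(\theta)\ge0$. For every $x\in\X$,
\begin{equation}\label{eq:two}
l(\theta+tu,x)+l(\theta-tu,x)=\Delta_t(\theta)+2l(\theta,x)\ge\Delta_t(\theta).
\end{equation}
When $\theta\pm tu\in\mathcal O$, the Hellinger affinity of the laws $Q_{\theta\pm tu}$ is at least $1-Ct^2$. Le Cam's inequality then gives, for small $t$,
\begin{equation}\label{eq:overlap}
\int\min\{dQ^k_{\theta+tu},dQ^k_{\theta-tu}\}\ge\tfrac12(1-Ct^2)^{2k}\ge\nu\qquad\text{if }kt^2\le1 .
\end{equation}
Take $t=k^{-1/2}$. In the Bayes risk, shift $\theta$ by $tu$ and by $-tu$, and average the two expressions. By \eqref{eq:two} and \eqref{eq:overlap},
\[
k\,\mathcal B_k(p_0)\ge\frac\nu2\int t^{-2}\Delta_t(\theta)\min\{p_0(\theta+tu),p_0(\theta-tu)\}\,d\theta .
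\]
The nonnegative measures $t^{-2}\Delta_t\,d\theta$ converge to $\partial_u^2V$ as distributions, so their masses are locally bounded. The minimum tends to $p_0$ uniformly. Hence $\int V\,\partial_u^2p_0\le2L_*/\nu$ for all $p_0$ and $u$.

Take for $p_0$ the translates of a mollifier. The mollifications of $V$ then have Hessians between $0$ and $(2L_*/\nu)I$ on compact subsets of $\mathcal O$. Thus $V$ has a Lipschitz gradient on $\mathcal O$.

\emph{Step 3: an information inequality.} Let $s=k^{-1}\Sigma\nabla_\theta\log p(\theta)$. The gap is nonnegative at $\theta+s$, that is,
\begin{equation}\label{eq:vt}
0\le l(\theta,\hat x_k)+\big(\nabla V(\theta)-T(\hat x_k)\big)^Ts+\big[V(\theta+s)-V(\theta)-\nabla V(\theta)^Ts\big].
\end{equation}
Integrate by parts in $\theta$ with the sample fixed. The middle term has expectation $-k^{-1}\int\tr(\Sigma\nabla^2V)\,p_0$, whatever the estimator is.

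For $\theta$ in the support of $p_0$, the bracket is at most $C\|s\|^2$. For almost every such $\theta$, it equals $\frac12s^T\nabla^2V(\theta)s+o(\|s\|^2)$. Given $\theta$ with $p_0(\theta)>0$, the vector $\sqrt ks$ has bounded fourth moments, and its second moment matrix tends to $\Sigma\mathcal I(\theta)\Sigma\preceq(1+\gamma)\Sigma$. So $k$ times the conditional mean of the bracket tends to a limit that is at most $\frac{1+\gamma}2\tr(\Sigma\nabla^2V(\theta))$. It is dominated by $C(1+\|\nabla\log p_0(\theta)\|^2)$, which is integrable against $p_0$. Thus \eqref{eq:vt} gives
\[
\liminf_{k\to\infty}k\,\mathcal B_k(p_0)\ge\frac{1-\gamma}2\int\tr(\Sigma\nabla^2V)\,p_0 .
\]
Taking the supremum over $p_0$, we find
\begin{equation}\label{eq:Lstar}
L_*\ge\frac{1-\gamma}2\esssup_{\mathcal O}\,\tr(\Sigma\nabla^2V).
\end{equation}

\emph{Step 4: return to linear tilts.} Choose a closed ball $B$ about $x^*$ on which $\|T(z)-T(z')\|\ge\frac12\|z-z'\|$. For small $\theta$, all minimizers of $f-\theta^TT$ on $\X$ lie in $B$, because $x^*$ is the unique minimizer of $f$. By Lemma \ref{lem:growth}, they satisfy $T(x)=\nabla V(\theta)$. So the minimizer $x_\theta$ is unique, and it is Lipschitz in $\theta$.

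Put $v(\theta)=\nabla T(x_\theta)\theta$. Lemma \ref{lem:growth} and Taylor's formula for $T$ give
\[
f_{v(\theta)}(z)-f_{v(\theta)}(x_\theta)\ge\big(\tfrac14\nu_0-C\|\theta\|\big)\|z-x_\theta\|^2\qquad(z\in\X\cap B).
\]
On $\|\theta\|\le r$, the map $v(\theta)-\theta=(\nabla T(x_\theta)-I)\theta$ has Lipschitz constant $O(r)$. Thus $v(\cdot)$ is a bi-Lipschitz bijection between neighborhoods of $0$. It follows that $x^*$ is tilt stable and that $S(v(\theta))=x_\theta$.

Bi-Lipschitz maps preserve null sets, so the chain rule applies almost everywhere to $\nabla V=T\circ S\circ v$. It gives $\nabla^2V(\theta)=\nabla S(v(\theta))+O(\|\theta\|)$. The essential supremum in \eqref{eq:Lstar} is therefore at least $D$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let Assumption \ref{ass:1} hold, let $x^*$ be the unique global minimizer of \eqref{eq:prob}, and let $\Sigma$ be positive definite. If $x^*$ is tilt stable, then
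\[
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac{\Reg_N(\delta)}{\log N}=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac{\Reg_N(\delta)}{\log N}=\frac D2 .
\]
Otherwise $\Reg_N(\delta)/\log N\to\infty$ for every $\delta>0$.
\end{theorem}

\begin{proof}
The prior of Lemma \ref{lem:lower} does not depend on $k$. Summing over $k$ gives the lower bound in both cases.

For the upper bound, let $x^*$ be tilt stable, and define $\pi$ as before with $r=r_0$. Set $\hat x_0=x^*$ and
\[
u_k=\frac1k\sum_{j=1}^k\big(\nabla f(\hat x_{j-1})-\nabla F(\hat x_{j-1},\xi_j)\big),\qquad w_k=\pi(u_k),\qquad\hat x_k=S(w_k).
\]
These points are feasible, and $\Gamma(\hat x_k,w_k)=0$. Moreover,
\[
v_Q+z_k-u_k=\frac1k\sum_{j=1}^k\big(\varepsilon(\hat x_{j-1},\xi_j)-\varepsilon(x_Q,\xi_j)\big)+\frac1k\sum_{j=1}^k\big(\nabla b(\hat x_{j-1})-\nabla b(x_Q)\big).
\]
The first sum is a martingale. With $s_k=\max_{j\le k}\sqrt j\,\|\hat x_{j-1}-x_Q\|_{L^2}$, we get
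\begin{equation}\label{eq:oracle}
\sqrt k\,\|u_k-v_Q-z_k\|_{L^2}\le Cs_k\Big(\sqrt{(1+\log k)/k}+\omega\Big).
\end{equation}
Since $\|\hat x_k-x_Q\|\le C\|u_k-v_Q\|$, it follows that $s_{k+1}\le\max\{s_k,C+s_k/2\}$ for large $k$ and small $\delta$. So $s_k$ is bounded, and \eqref{eq:oracle} is negligible. Finally,
\[
\|w_k-v_Q-z_k\|\le C\|u_k-v_Q-z_k\|+C\|z_k\|^2 .
\]
Lemma \ref{lem:heat} with $I_k\equiv1$ completes the proof.
\end{proof}

The estimator in this proof knows $P$ and the map $S$. Algorithm \ref{alg} does equally well without them.

\begin{corollary}\label{cor:opt}
Suppose that $\X$ and all iterates lie in a compact set $\N$ of qualified points, and that $x^*$ is the only KKT point. If any sequence of estimators has regret $O(\log N)$ uniformly on some $\Pd$ with $\delta>0$, then for large $\rho$ Algorithm \ref{alg} satisfies
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{Q\in\Pd}\frac1{\log N}\sum_{k=1}^N\E_Q[\ell_Q(x_k)]=\frac D2,
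\]
and no sequence of estimators has a smaller constant.
\end{corollary}

\begin{proof}
Every global minimizer is a KKT point, so $x^*$ is the only one. It is tilt stable by Theorem \ref{thm:minimax}, and $\N$ is isolating. Theorem \ref{thm:regret} applies with $I_k\equiv1$. By Lemma \ref{lem:cq}(i), for large $\rho$ the loss does not increase when $x_k$ is replaced by a nearest feasible point. So the lower bound of Theorem \ref{thm:minimax} applies to the iterates as well.
\end{proof}

\subsection{Regret without tilt stability}

When tilt stability fails, the order of the regret depends on the perturbations that the noise can produce. The following condition says that they include a loss of curvature.

\begin{assumption}\label{ass:3}
There is a bounded scalar $\zeta_0(\xi)$ with mean zero such that $b_0(x)=\E[\zeta_0F(x,\xi)]$ has $\nabla b_0(x^*)=0$, and $b_0(x)+\|x\|^2$ is concave near $x^*$.
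\end{assumption}

Suppose that $F(\cdot,\xi)$ is twice continuously differentiable. The assumption then holds if the entries of $\nabla F(x^*,\xi)$ and of the upper triangle of $\nabla^2F(x^*,\xi)$ have a nonsingular joint covariance. In that case the gradient and the Hessian of $b_0$ at $x^*$ can be prescribed freely. Least squares with a nondegenerate Gaussian design and independent Gaussian errors is an example.

\begin{theorem}\label{thm:sqrt}
In the setting of Theorem \ref{thm:minimax}, suppose that Assumption \ref{ass:3} holds and that $x^*$ is not tilt stable. Then for each $\delta>0$ there are $\nu,C>0$ such that
\[
\nu\sqrt N\le\Reg_N(\delta)\le C\sqrt N\qquad\text{for all large }N.
\]
\end{theorem}

\begin{proof}
The sample average function is within $C/\sqrt k$ of $f_Q$ in expected supremum norm, by the maximal inequality for Lipschitz parametric classes \cite[Example 19.7 and Corollary 19.35]{vdV}. So the SAA gives the upper bound.

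Take $\zeta$, $T$ and $B$ from the proof of Lemma \ref{lem:lower}, with $B$ so small that $b_0+\|\cdot\|^2$ is concave on it. Let $1/r_1$ be a Lipschitz constant of $\nabla T$. For small $\tau>0$ and $\|\theta\|\le2r_1\tau$, the law with density $1+\tau\zeta_0+\theta^T\zeta$ belongs to $\Pd$. Its objective is $f+\tau b_0-\theta^TT$. Let $-\tilde V(\theta)$ be the optimal value. As $\tau\to0$, the minimizers tend to $x^*$ uniformly in $\theta$.

Suppose that $\tilde V$ is differentiable at every point with $\|\theta\|\le r_1\tau$. Each minimizer then satisfies $T(x)=\nabla\tilde V(\theta)$. So the minimizer $x_\theta$ is unique and continuous in $\theta$. Put $v(\theta)=\nabla T(x_\theta)\theta-\tau\nabla b_0(x_\theta)$. The optimality of $x_\theta$, the concavity assumption and Taylor's formula for $T$ give
\begin{equation}\label{eq:uqg}
f_{v(\theta)}(z)\ge f_{v(\theta)}(x_\theta)+\tfrac\tau2\|z-x_\theta\|^2\qquad(z\in\X\cap B).
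\end{equation}
For small $\tau$ we have $\|v(\theta)-\theta\|\le r_1\tau/2$. Brouwer's theorem, applied to $\theta\mapsto v+\theta-v(\theta)$, shows that every $v$ with $\|v\|\le r_1\tau/2$ is of the form $v(\theta)$. Hence $f_v$ has a unique minimizer $S(v)$ on $\X\cap B$. Adding two instances of \eqref{eq:uqg} gives $\tau\|S(v)-S(v')\|\le\|v-v'\|$. So $x^*$ is tilt stable, a contradiction.

Thus the convex function $\tilde V$ fails to be differentiable at some $\theta$ with $\|\theta\|\le r_1\tau$. For a suitable unit vector $u$,
\[
\tilde V(\theta+tu)+\tilde V(\theta-tu)-2\tilde V(\theta)\ge\nu t\qquad(t>0).
\]
Inequalities \eqref{eq:two} and \eqref{eq:overlap} hold for the present family too. Take $t=N^{-1/2}$. For each $k\le N$, the expected gaps of $\hat x_k$ under the parameters $\theta\pm tu$ add up to at least a constant times $N^{-1/2}$. Summing over $k$ proves the lower bound.
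\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Weakly active constraints}

Suppose that $f$, $h$ and $c$ are twice continuously differentiable and that the LICQ holds at $x^*$. Let $H_*$ be the Hessian of the Lagrangian. Let $\mathcal J_0$ index the active inequalities, and let $\mathcal J_+$ index those with positive multipliers. Let the columns of $Z$ be a basis of the space orthogonal to the gradients of $h$ and of $c_j$, $j\in\mathcal J_+$. Tilt stability is then equivalent to $Z^TH_*Z\succ0$ \cite[Theorem 5.2]{MR}.

\begin{corollary}\label{cor:licq}
If $x^*$ is tilt stable and satisfies the LICQ, then
\[
D=\tr(\Sigma A),\qquad A=Z(Z^TH_*Z)^{-1}Z^T,
\]
and Algorithm \ref{alg} satisfies \eqref{eq:last} with $D/2$ in place of $D$.
\end{corollary}

\begin{proof}
For $\mathcal J_+\subset\mathcal J\subset\mathcal J_0$, treat the inequalities in $\mathcal J$ as equalities and drop the others. The implicit function theorem gives a continuously differentiable KKT point $x_{\mathcal J}(v)$ for $f_v$. Its Jacobian at $0$ is the symmetric matrix $A_{\mathcal J}$ with
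\[
v^TA_{\mathcal J}v=\max_w\{2v^Tw-w^TH_*w\},
\]
where $w$ ranges over the tangent space of these equalities. Hence $A_{\mathcal J}\preceq A_{\mathcal J_+}=A$. For small $v$, the point $S(v)$ is one of the $x_{\mathcal J}(v)$. Therefore $\nabla S(v)\preceq A+o(1)I$ for almost every $v$, as $v\to0$.

By the LICQ, some $w$ in the range of $Z$ has $\nabla c_j(x^*)^Tw<0$ for all $j\in\mathcal J_0\setminus\mathcal J_+$. Note that $AH_*w=w$. For small $t>0$ and $v$ near $tH_*w$, the point $x_{\mathcal J_+}(v)$ is therefore a KKT point of the full tilted problem. It equals $S(v)$ by Step 4 of the proof of Lemma \ref{lem:contr}. So $D=\tr(\Sigma A)$.

Finally, the bound on $\nabla S$ gives $R(v,w)\le\frac12(v-w)^T(A+o(1)I)(v-w)$ as $v,w\to0$. Thus $k\mathcal R(1/k)\le D/2+\text{negligible}$ in \eqref{eq:gauss}.
\end{proof}

In view of Lemma \ref{lem:lower}, each single iterate then has the optimal constant. Weakly active constraints do not affect this constant.

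The ordinary second order sufficient condition is not enough for logarithmic regret. In Robinson's example \cite{Rob82}, one minimizes $x_1^2-x_2^2$ subject to $\pm2x_2\le x_1$, to which we add $x_1\le1$. The origin is the unique minimizer, and it satisfies both that condition and the LICQ. Every small tilt $v=(s,0)$ with $s>0$ has two minimizers. By Theorem \ref{thm:minimax}, the minimax regret is not logarithmic.

\subsection{Nonunique multipliers}\label{sec:mult}

The last assertion of Corollary \ref{cor:licq} can fail under the MFCQ. Let $x=(w,t)$ with $w=(w_0,w_1,w_2)$, let $\xi$ be standard normal in $\R^4$, and consider
\[
\min\ \E[t-\xi^Tx]\qquad\text{s.t.}\quad \tfrac12w^T(I-\gamma N_j)w\le t\quad(j=1,\dots,4),\qquad t\le1 .
\]
Here $\gamma>0$ is small, and the traceless symmetric matrices $N_j$ represent the four quadratic forms
\[
\pm2w_0w_1+w_1^2-w_2^2,\qquad\pm2w_0w_2+w_2^2-w_1^2 .
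\]
The problem is convex and has a Slater point, so every point is qualified. The only KKT point is $x^*=0$, and every point $\mu$ of the unit simplex is a multiplier.

For a small tilt $(v,s)$ we have $U(v,s)=u(v)/(1-s)$, where $u$ is the conjugate of the strongly convex function $\frac12\max_jw^T(I-\gamma N_j)w$. So $x^*$ is tilt stable. By the minimax theorem,
\[
u(v)=\min_\mu\tfrac12v^T\Big(I-\gamma\sum_j\mu_jN_j\Big)^{-1}v=\tfrac12\|v\|^2+\tfrac\gamma2\min_jv^TN_jv+O(\gamma^2\|v\|^2).
\]
At each point, $u$ is touched from above by a quadratic whose Hessian has trace $3+O(\gamma^2)$. Hence $D\le3+O(\gamma^2)$.

Let $v=(M,0,0)$, and let $Q_k$ be the law of $\xi+(v,0)/\sqrt k$. Let $G$ now be standard normal in $\R^3$. The equality case of \eqref{eq:gauss} gives
\[
\lim_{k\to\infty}k\,\E_{Q_k}[\ell_{Q_k}(x_k)]=\E\big[u(v)-u(v+G)+\nabla u(v+G)^TG\big].
\]
The right side equals $u(v)+\E[u(v+G)(\|G\|^2-4)]$, so the remainder in the expansion of $u$ contributes $O(\gamma^2)$. Substituting the two leading terms, we find that the limit is
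\[
\tfrac32+\tfrac\gamma2\E[G^TN_{j_*}G]+O(\gamma^2),\qquad j_*=\arg\min_j\,(v+G)^TN_j(v+G).
\]
As $M\to\infty$, the index $j_*$ selects the larger of $|G_1|$ and $|G_2|$, and $\E[G^TN_{j_*}G]\to\E|G_1^2-G_2^2|>0$. For a fixed large $M$ and small $\gamma$, the limit exceeds $D/2$.

Corollary \ref{cor:opt} still applies to this problem. The unfavorable law changes with $k$, and by \eqref{eq:heat} no single law is unfavorable at enough sample sizes to raise the constant in the regret.

\section{Conclusions}\label{sec:conc}

Tilt stability decides whether a constrained stochastic program with a unique minimizer and nondegenerate noise can be solved with locally uniform logarithmic regret. When it holds, \eqref{eq:D} gives the exact constant. When it fails and the noise acts on the curvature, the regret has order $\sqrt N$. Under the MFCQ, the Burke--Han subproblems and a recursive gradient estimate suffice to reach the optimal constant.

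Our results are asymptotic, with the dimension fixed. For a single iterate, Lemmas \ref{lem:heat} and \ref{lem:lower} place the minimax constant between $D/2$ and $D$, and we have identified it only under the LICQ. A lower bound for singular $\Sigma$ remains to be found. It would also be useful to replace the prescribed step sizes by a line search such as that of \cite{QK} without losing the constant.

\end{document}
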